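# Posterior convergence of conditional densities in the supremum $L_1$ norm: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Blasi and Walker (2016) obtained a posterior convergence rate, uniform in the covariate, for a conditional density model with independent priors on the cells of a partition. We give a short, self-contained proof of their theorem. Likelihood ratios are taken against the cell averages of the true conditional density, which makes every cell a correctly specified problem. One inequality, summed over the cells, then gives the result from first moments of log-likelihood ratios alone. The proof uses fewer assumptions than the original and yields a smaller constant in front of the rate. An example shows that the $L_1$ constant cannot be reduced further.

*Key words and phrases:* Bayesian nonparametrics, Conditional density, Hellinger distance, Partition model, Posterior convergence rate.

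## 1 Introduction

Let $(Y,X)_{1:n}$ be $n$ independent observations from a density $f_0(y|x)q(x)$ on $\mathbb R\times[0,1]$. To learn $f_0(\cdot|x)$ at every covariate value simultaneously, the posterior has to concentrate under the loss
$$\|f-f_0\|_{1,\infty}=\sup_{x\in[0,1]}\|f(\cdot|x)-f_0(\cdot|x)\|_1 .$$
De Blasi and Walker (2016) split $[0,1]$ into disjoint intervals $C_1,\dots,C_N$ of length $1/N$, where $N=N_n\to\infty$. They study the prior $\Pi_n$ given by
$$f(y|x)=\sum_{j=1}^N f_j(y)\mathbb 1_{C_j}(x),\qquad f_1,\dots,f_N\overset{\rm iid}{\sim}\tilde\Pi,\tag{1}$$
where $\tilde\Pi$ is a fixed prior on densities on $\mathbb R$. Their main result, Theorem 2.1 of that paper, gives conditions for the posterior to converge uniformly in $x$ at a rate $\epsilon_n$.

Their proof divides the likelihood by $\prod_i f_0(Y_i|X_i)$. Since $f_0$ need not have the form (1), the denominator of the posterior then contains the likelihood ratio between $f_0$ and its cell averages
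$$f_{0,j}(y)=\frac1{w_j}\int_{C_j}f_0(y|x)q(x)\,\mathrm dx,\qquad w_j=\int_{C_j}q(x)\,\mathrm dx.\tag{2}$$
Controlling this ratio takes a moment lemma and a variance calculation. The rest of the denominator takes a second variance calculation.

We avoid both. Given $X_i\in C_j$, the response $Y_i$ has density exactly $f_{0,j}$, and the posterior sees $X_i$ only through its cell. We therefore divide by $f_{0,j}$, and the gap between $f_0$ and $f_{0,j}$ enters only through the triangle inequality. Moreover, the theorem's own growth condition on $N$ is what a first-moment bound on the denominator needs in order to survive summation over the cells.

The tools used within a cell come from the literature on a single density. The recursion for square roots of integrated likelihoods is due to Walker (2004) and was applied to rates by Walker et al. (2007). De Blasi and Walker use it too. Jensen's inequality for the denominator is standard; see Ghosal et al. (2000, Lemma 8.1). That a first Kullback–Leibler moment can suffice is also known; see Zhang (2006) and Ghosal and van der Vaart (2017, Chapter 6). Related general results are Theorem 5 of Ghosal and van der Vaart (2007) and the explicit bounds of Jiang (2014), both based on minimax tests. The former states no error bound that could be summed over cells, and the latter require prior mass in a divergence stronger than Kullback–Leibler. None of these results is invoked below. We know of no earlier proof of the conditional density theorem besides the original.

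Section 2 states the theorem, Section 3 proves it, and Section 4 compares the two proofs. The Appendix contains the example on the optimal constant, which the proof does not use.

**Notation and conventions.** We write $P_0$ and $E_0$ for probability and expectation under the true law. The space $\tilde{\mathcal F}$ of densities on $\mathbb R$ carries its Borel $\sigma$-field, and $f(y)$ is taken jointly measurable in $(f,y)$. Put $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, $K(f,g)=\int f\log(f/g)$ and
$$B(\epsilon,f)=\Big\{g:\ K(f,g)\le\epsilon^2,\ \int f\log^2(f/g)\le\epsilon^2\Big\}.$$
We use freely that $H^2$ is convex in each argument, that $H^2\le K$, and that $\|f-g\|_1\le2H(f,g)$. The symbol $\lesssim$ denotes inequality up to a constant factor for large $n$. Throughout, $m=n/N\to\infty$.

## 2 Main result

### 2.1 The convergence theorem

The assumptions are those of De Blasi and Walker (2016, Section 2.1). The true law satisfies
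$$q_0:=\inf_{x\in[0,1]}q(x)>0\tag{3}$$
and, for some $L,\gamma>0$ and all $x,x'$ with $|x-x'|<\gamma$,
$$\int f_0(y|x)\Big(\log\frac{f_0(y|x)}{f_0(y|x')}\Big)^r\mathrm dy\le L|x-x'|^2,\qquad r=1,2.\tag{4}$$

Let $\bar\epsilon_m,\tilde\epsilon_m\to0$, with $m\bar\epsilon_m^2\to\infty$ and $m\tilde\epsilon_m^2\to\infty$. There are measurable sets $\tilde{\mathcal F}_m\uparrow\tilde{\mathcal F}$, each covered by Hellinger balls $(\tilde A_{ml})_{l\ge1}$ of radius $\bar\epsilon_m$, such that for all $c,C>0$,
$$\tilde\Pi(\tilde{\mathcal F}_m^c)\lesssim e^{-(C+4)m\bar\epsilon_m^2},\tag{5}$$
$$e^{-cm\bar\epsilon_m^2}\sum_{l\ge1}\tilde\Pi(\tilde A_{ml})^{1/2}\to0.\tag{6}$$
Lastly, for some $C'>0$,
$$\tilde\Pi\big(B(\tilde\epsilon_m,f_{0,j})\big)\ge e^{-C'm\tilde\epsilon_m^2},\qquad j=1,\dots,N.\tag{7}$$

**Theorem 2.1.** *Assume (3)–(7), and let $\epsilon_n\to0$ satisfy*
$$N\epsilon_n^2\to\infty,\qquad n\epsilon_n^4\to\infty,\tag{8}$$
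$$\bar\epsilon_m=\epsilon_n/2,\qquad N\tilde\epsilon_m^2=o(\epsilon_n^2).\tag{9}$$
*Then, in $P_0$-mean and hence in $P_0$-probability,*

*(i) $\ \Pi_n\big\{\sup_xH\big(f(\cdot|x),f_0(\cdot|x)\big)>M\epsilon_n\,\big|\,(Y,X)_{1:n}\big\}\to0$ for every $M>1/\sqrt2$;*

*(ii) $\ \Pi_n\big\{\|f-f_0\|_{1,\infty}>M\epsilon_n\,\big|\,(Y,X)_{1:n}\big\}\to0$ for every $M>1$.*

### 2.2 Relation to the original statement

De Blasi and Walker conclude that the posterior mass of a set $A_{\epsilon_n}$ vanishes. They introduce this set with the $L_1$ distance and redefine it with the Hellinger distance in their Section 3. Their proof thus addresses (i) with $M=1$, which gives (ii) with $M=2$. Theorem 2.1 contains both statements.

The change of distance leaves the rate unchanged but does affect the constant. The literal $L_1$ reading, with $M=1$, is false, so the range of $M$ in (ii) is the largest possible.

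**Proposition 2.1.** *There are a true law, a prior and sequences satisfying all the assumptions of Theorem 2.1 for which, along a subsequence,*
$$\Pi_n\big\{\|f-f_0\|_{1,\infty}>\epsilon_n\,\big|\,(Y,X)_{1:n}\big\}\to1\quad\text{in }P_0\text{-probability}.$$

The $L_1$ radius $\epsilon_n$ itself is obtained as soon as (5) and (6) hold with $\bar\epsilon_m=\theta\epsilon_n/2$ for some $\theta\in(0,1)$: apply (ii) to the sequence $\theta\epsilon_n$ with $M=1/\theta$.

## 3 Proofs

We first record that the members of a Hellinger ball are, on average, close to their mixture.

**Lemma 3.1.** *Let $f$ be a random density with values in a Hellinger ball of radius $\rho$, and let $g(y)=Ef(y)$. Then $EH(f,g)\le\sqrt2\rho$ and $E\|f-g\|_1\le2\rho$.*

*Proof.* Let $u=E\sqrt f$ and $v=g-u^2$ be the pointwise mean and variance of $\sqrt f$. If $h$ is the centre of the ball, then $\int v\le EH^2(f,h)\le\rho^2$. We have $E(\sqrt f\pm\sqrt g)^2=2(g\pm u\sqrt g)$. Using $u\le\sqrt g$ for the first bound and Cauchy–Schwarz for the second,
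$$E(\sqrt f-\sqrt g)^2\le2v,\qquad E|f-g|\le2\sqrt{gv}.$$
Integrating in $y$ gives $EH^2(f,g)\le2\rho^2$ and $E\|f-g\|_1\le2(\int v)^{1/2}\le2\rho$. □

*Proof of Theorem 2.1.* For (i) take $d=H$ and $\kappa=1/\sqrt2$. For (ii) take $d$ to be the $L_1$ distance and $\kappa=1$. In both cases $d\le2H$. Set
$$\delta=(M-\kappa)/3,\qquad t=\tfrac14\min(q_0\delta^2,1)\,m\epsilon_n^2,$$
so that $t\to\infty$.

**Reduction to one cell.** Let $x\in C_j$. By convexity of $H^2$ and (4) with $r=1$, we have $H^2(f_0(\cdot|x),f_{0,j})\le L/N^2$ once $1/N<\gamma$. Since $N\epsilon_n\to\infty$ by (8), it follows that $d(f_0(\cdot|x),f_{0,j})\le\delta\epsilon_n$ for large $n$, uniformly in $j$ and $x$. The event in the theorem therefore implies that, for some $j$,
$$f_j\in U_j:=\{f\in\tilde{\mathcal F}:\ d(f,f_{0,j})>(\kappa+2\delta)\epsilon_n\}.$$
Let $\pi_j$ be the posterior probability that $f_j\in U_j$. It suffices to show that $\sum_jE_0\pi_j\to0$.

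Fix $j$. For a density $f$, put $\ell_i(f)=f(Y_i)/f_{0,j}(Y_i)$ if $X_i\in C_j$, and $\ell_i(f)=1$ otherwise. By (2),
$$E_0\ell_i(f)\le1,\qquad E_0\sqrt{\ell_i(f)}=1-\tfrac12w_jH^2(f,f_{0,j}),\qquad E_0[-\log\ell_i(f)]=w_jK(f_{0,j},f).\tag{10}$$
Define
$$I_k(V)=\int_V\prod_{i=1}^k\ell_i(f)\,\tilde\Pi(\mathrm df),\qquad D=I_n(\tilde{\mathcal F}).$$
The prior and the likelihood both factor over the cells, so the posterior law of $f_j$ is $I_n(\cdot)/D$.

**The denominator.** Let $B=B(\tilde\epsilon_m,f_{0,j})$. Restricting the integral to $B$ and applying Jensen's inequality,
$$-\log D\le-\log\tilde\Pi(B)-\frac1{\tilde\Pi(B)}\int_B\sum_{i=1}^n\log\ell_i(f)\,\tilde\Pi(\mathrm df).$$
Take expectations; Fubini's theorem applies because $(\log\ell_i)^+\le\ell_i$. By (7), (10) and $E_0D\le1$,
$$E_0(D-\log D)\le1+(C'm+nw_j)\tilde\epsilon_m^2.\tag{11}$$
In particular, $0<D<\infty$ almost surely.

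**The numerator.** Cover $U_j$ by $V_0=\tilde{\mathcal F}_m^c$ and the sets $V_l=U_j\cap\tilde A_{ml}$, $l\ge1$. Put $S=\sum_{l\ge0}I_n(V_l)^{1/2}$.

Let $l\ge1$, and let $g$ be any mixture of members of $V_l$. Average the inequality $d(g,f_{0,j})\ge d(f,f_{0,j})-d(f,g)$ over the mixing measure. Lemma 3.1 with $\rho=\epsilon_n/2$ gives $d(g,f_{0,j})\ge2\delta\epsilon_n$, and so $H(g,f_{0,j})\ge\delta\epsilon_n$.

If $I_{k-1}(V_l)=0$, then $I_k(V_l)=0$. Otherwise
$$I_k(V_l)=I_{k-1}(V_l)\,\ell_k(g),\qquad g=\frac1{I_{k-1}(V_l)}\int_{V_l}f\,I_{k-1}(\mathrm df).$$
Here $g$ is a mixture of members of $V_l$ determined by the first $k-1$ observations. Conditioning on those observations and using (10),
$$E_0I_k(V_l)^{1/2}\le\big(1-\tfrac12w_j\delta^2\epsilon_n^2\big)\,E_0I_{k-1}(V_l)^{1/2}.$$
Since $nw_j\ge q_0m$, iteration gives $E_0I_n(V_l)^{1/2}\le e^{-2t}\,\tilde\Pi(\tilde A_{ml})^{1/2}$.

For $l=0$, Jensen's inequality, (10) and (5) give $E_0I_n(V_0)^{1/2}\le\tilde\Pi(V_0)^{1/2}\lesssim e^{-2t}$. By (6), $\sum_l\tilde\Pi(\tilde A_{ml})^{1/2}=o(e^t)$. Hence, for large $n$ and all $j$,
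$$E_0S\le e^{-t}.\tag{12}$$

**Summation over the cells.** A probability is at most its square root, so $\pi_j\le S/\sqrt D$. Also, $D-\log D$ is always positive and exceeds $t$ when $D<e^{-t}$. Considering the cases $D\ge e^{-t}$ and $D<e^{-t}$ separately,
$$\pi_j\le e^{t/2}S+\frac{D-\log D}{t}.$$
By (11), (12) and $\sum_jw_j=1$,
$$\sum_{j=1}^NE_0\pi_j\le Ne^{-t/2}+\frac{N+(C'+1)n\tilde\epsilon_m^2}{t}.\tag{13}$$
Now $n\tilde\epsilon_m^2=mN\tilde\epsilon_m^2=o(t)$ by (9), and $N=o(n\tilde\epsilon_m^2)$ because $m\tilde\epsilon_m^2\to\infty$. The right-hand side of (13) therefore tends to zero. □

**Remark.** Before their condition (8), De Blasi and Walker print $m\tilde\epsilon_m^2\to0$. Their examples show that $m\tilde\epsilon_m^2\to\infty$ is intended, but the theorem also holds with the printed limit. In that case (7) puts mass tending to one on sets of vanishing Hellinger diameter, so $\tilde\Pi$ is a point mass at some $g$. By (7) and (9), $H(g,f_{0,j})\le\tilde\epsilon_m=o(\epsilon_n)$ for all $j$. Thus every $\pi_j$ is zero for large $n$.

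## 4 Discussion

### 4.1 Comparison of the proofs

The two proofs share Walker's recursion. The other parts of the original argument are affected as follows, with numbering as in De Blasi and Walker (2016).

- Their Proposition 3.2 and the lemma in their Appendix control the ratio $f_0/f_{0,j}$. That ratio does not occur here.
- Their Proposition 3.3 is a variance calculation conditional on the cell counts. It is replaced by the first-moment bound (11).
- Their Proposition 3.1 treats the complement of the sieve separately. Here that complement is one more member of the cover.
- The random cell counts are not needed, because observations outside the cell contribute the factor $\ell_i=1$.

The only addition is Lemma 3.1, which gives the smaller constants and allows the covering balls to have arbitrary centres.

### 4.2 Weaker assumptions and convergence rates

Section 3 uses neither the case $r=2$ of (4), nor the second moment in the definition of $B(\epsilon,f)$, nor the condition $n\epsilon_n^4\to\infty$. Condition (4) can be replaced by Lipschitz continuity of $x\mapsto f_0(\cdot|x)$ in the Hellinger distance, and (8) can be replaced by $N\epsilon_n\to\infty$.

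The last change improves the rates. Suppose that (7) holds with $\tilde\epsilon_m=m^{-\lambda}(\log m)^\tau$, where $0<\lambda\le1/2$ and $\tau>0$. Take
$$\alpha=\frac{2\lambda}{3+2\lambda},\qquad N=\lceil n^\alpha\rceil,\qquad\epsilon_n=n^{-\alpha}(\log n)^{\tau'},\quad\tau'>\tau.$$
Then $N\epsilon_n\to\infty$ and $N\tilde\epsilon_m^2=o(\epsilon_n^2)$. So $\epsilon_n$ is a posterior convergence rate whenever (5) and (6) hold at radius $\epsilon_n/2$. For $\lambda=\beta/(2+2\beta)$, the case treated in Section 2.3 of De Blasi and Walker (2016), the exponent is $\beta/(3+4\beta)$ in place of $\beta/(4+6\beta)$. For $\lambda=1/2$ it is $1/4$ in place of $1/6$. We do not claim that these exponents are optimal.

## Appendix

*Proof of Proposition 2.1.* The prior charges rapidly oscillating densities, an idea taken from the inconsistency example of Barron et al. (1999). Let $X$ and $Y$ be independent and uniform on $[0,1]$, and let $p$ be the uniform density. Then (3) and (4) hold, and $f_{0,j}=p$ for all $j$.

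**A family of densities.** Let $1/a$ be a large integer and $R$ a multiple of $2/a$. Split $[0,1/2)$ into equal intervals $J_1,\dots,J_R$. For each $s\in\{-1,1\}^R$ with average $a$, define a density $f_s$ on $[0,1)$ by
$$f_s=1+as_l\ \text{ on }J_l,\qquad f_s=1-as_l\ \text{ on }J_l+\tfrac12.$$
Let $\nu$ be the uniform distribution on these densities. Its mean $g$ equals $1+a^2$ on $[0,1/2)$ and $1-a^2$ on $[1/2,1)$.

We have $\|f_s-p\|_1=a$, $H(f_s,p)\le a$ and $\int(f_s-g)^2=a^2-a^4$. A Taylor expansion gives, uniformly on $[0,1)$,
$$\frac4{(\sqrt{f_s}+\sqrt g)^2}=1-\frac{f_s+g-2}2+\frac{5a^2}{16}+O(a^3).$$
Multiply by $(f_s-g)^2$ and integrate. The contribution of $f_s+g-2$ cancels between the two halves of the interval, leaving
$$4H^2(f_s,g)=a^2\big(1-\tfrac{11}{16}a^2+O(a^3)\big).$$
Put $\eta=a(1-a^2/4)$. For small $a$, and for all $R$ and $s$,
$$H(f_s,g)<\eta/2,\qquad\|f_s-p\|_1>\eta.\tag{14}$$

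Now fix $a$ and $n$, and let $R\to\infty$. Almost surely, the points $Y_1,\dots,Y_n$, reduced modulo $1/2$, eventually lie in distinct intervals $J_l$. Under $\nu$, any $n$ distinct signs are asymptotically independent with mean $a$. Hence, with probability tending to one,
$$\int\prod_{i\in\mathcal I}f(Y_i)\,\nu(\mathrm df)\ge\frac12\prod_{i\in\mathcal I}g(Y_i)\qquad\text{for all }\mathcal I\subseteq\{1,\dots,n\}.\tag{15}$$

**The prior and the sequences.** We choose $a_k$ and $R_k$ recursively, and write $\nu_k,g_k,\eta_k$ for the corresponding objects. Take $a_k$ small enough for (14), and such that
$$a_k\le e^{-k^2},\qquad a_k\le a_{k-1}/4,\qquad 1/a_k\ge\sum_{i<k}2^{R_i},$$
where $a_0=1$. Put $n_k=(k/a_k^2)^3$ and $m_k=(k/a_k^2)^2$. Take $R_k$ so large that (15), with $n=n_k$, has probability at least $1-1/k$. Define
$$\tilde\Pi=\tfrac12\delta_p+\sum_{k\ge1}2^{-k-1}\nu_k,\qquad N=\lceil n^{1/3}\rceil.$$
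When $m_k\le m<m_{k+1}$, set $\epsilon_n=2\bar\epsilon_m=\eta_k$ and $\tilde\epsilon_m^2=\sqrt k/m$.

**The assumptions hold.** Since $N\sim\sqrt m\ge k/a_k^2$ and $\eta_k\sim a_k$,
$$N\epsilon_n^2\gtrsim k,\qquad n\epsilon_n^4\gtrsim k^2,\qquad m\bar\epsilon_m^2\gtrsim a_k^{-2},\qquad m\tilde\epsilon_m^2=\sqrt k,\qquad N\tilde\epsilon_m^2/\epsilon_n^2\lesssim k^{-1/2}.$$
This gives (8), (9) and the conditions on $\bar\epsilon_m$ and $\tilde\epsilon_m$. The atom at $p$ gives (7) with $C'=1$.

The set $T$ of atoms of $\tilde\Pi$ is Hellinger closed, since its only accumulation point is $p$. Therefore
$$\tilde{\mathcal F}_m=T\cup\{f:\ H(f,T)>\bar\epsilon_m\}$$
increases to $\tilde{\mathcal F}$. It has prior probability one, so (5) holds.

By separability, the second part of $\tilde{\mathcal F}_m$ is covered by countably many balls of radius $\bar\epsilon_m$ centred in it. These have prior mass zero. The set $T$ is covered by at most $2+1/a_k$ balls of the same radius:

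- one centred at $g_k$, which contains the atoms of $\nu_k$ by (14);
- one centred at $p$, which contains the atoms of every $\nu_i$ with $i>k$;
- one for each atom of each $\nu_i$ with $i<k$.

As $m\bar\epsilon_m^2\gtrsim a_k^{-2}$, condition (6) follows.

**The posterior.** Take $n=n_k$, so that $N=k/a_k^2$, $m=m_k$ and $na_k^4=Nk^2$. Let $Z_j$ and $D_j$ be the integrals of $\prod_{i:X_i\in C_j}f(Y_i)$ with respect to $\nu_k$ and $\tilde\Pi$, respectively. The posterior probability that $f_j$ is an atom of $\nu_k$ is $\xi_j=2^{-k-1}Z_j/D_j$.

The variable $\log g_k(Y)$ has mean $\frac12\log(1-a_k^4)\sim-a_k^4/2$ and variance $O(a_k^4)$. Since $na_k^4\to\infty$, Chebyshev's inequality gives $\prod_{i\le n}g_k(Y_i)\ge e^{-Nk^2}$ with probability tending to one. Also $E_0\prod_jD_j=1$. By (15) and Markov's inequality, with probability tending to one,
$$\prod_{j=1}^NZ_j\ge2^{-N}e^{-Nk^2},\qquad\prod_{j=1}^ND_j\le2^N.$$
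On this event, the inequality of arithmetic and geometric means gives
$$\sum_{j=1}^N\xi_j\ge N\,2^{-k-3}e^{-k^2}\ge k\,2^{-k-3}e^{k^2}\to\infty.$$
The $f_j$ are independent under the posterior. So, with posterior probability at least $1-\exp(-\sum_j\xi_j)$, one of them is an atom of $\nu_k$. In that case $\|f-f_0\|_{1,\infty}>\eta_k=\epsilon_n$ by (14). □
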